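\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Ath}{A_{\mathrm{th}}}

\title{A Single Band of Slopes for Direct Spikes\\ in Convex Type III Neuron Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Type III neurons respond to a transient input only if it is neither too slow nor too fast. Simulations suggest that the effective slopes form one band around a preferred slope, whereas existing proofs only exclude very small and very large slopes. Here we study the intermediate range in the nonlinear adaptive model $\dot v=F(v)-w+I(t)$, $\dot w=bv$, started at rest and driven by a symmetric tent input. For every convex $C^2$ function $F$, every $b>0$ and every input amplitude, we prove that the height of the first voltage peak is a unimodal function of the input slope. No separation of timescales is assumed. When rest is stable and $F$ grows fast enough to produce spikes by blow-up, we deduce a complete description of \emph{direct} spikes, those in which the voltage rises monotonically from rest. Their threshold amplitude is finite exactly above a critical slope, decreases strictly until a unique preferred slope, and increases strictly afterwards. Thus, at each amplitude, the slopes that evoke a direct spike form one interval. So do the slopes that evoke one by any given phase of the stimulus. Every other spike is a rebound from below the resting voltage. If the unforced model has no periodic orbit, such rebounds cannot occur above the critical slope. The proof combines a second variation formula with a log-concavity property of the neuron's sensitivity to current.
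\end{abstract}

\noindent\textbf{Key words.} Type III excitability, slope detection, transient responses, hybrid dynamical systems, second variation.

\smallskip
\noindent\textbf{AMS subject classifications.} 34A38, 34C60, 37B55, 37N25, 92C20.

\section{Introduction}

Hodgkin's third class of excitability \cite{hodgkin} consists of neurons that may fire at the onset of a steady current but never fire repetitively. Such cells have no frequency--current curve, and the natural way to describe them is through their responses to transients. Their best known property is \emph{slope detection}: among inputs of equal amplitude, only those with suitable rates of change evoke a spike. This behavior has been studied extensively in models of the auditory brainstem, where it is linked to band-pass filtering, phase locking and coincidence detection \cite{gai,huguet,meng}.

A rigorous treatment was begun by Rubin, Signerska-Rynkowska and Touboul \cite{rst}, who applied tent inputs of amplitude $A$ and slope $\beta$ to planar hybrid models with a convex nonlinearity. In the Type III regime, they showed that no spike occurs when $\beta$ is small enough or large enough, and that some slopes evoke a spike when $A$ is large. Their simulations display much more structure. As $\beta$ increases, the response passes from silence to spiking and back to silence, and the spiking region in the $(\beta,A)$ plane is bounded by a U-shaped curve.

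It is this structure that gives meaning to the preferred slope of a neuron and to its bandwidth, and it cannot be inferred from the two extreme regimes. Negative feedback destroys monotonicity with respect to the input: a slow tent contains a translate of a fast one, and yet it may fail where the fast one succeeds. In the related theory of rate-induced tipping, even low-dimensional systems can switch several times between tracking and tipping as a rate is increased \cite{longo,okeeffe}.

In this work, we show that convexity forces a single band for the spikes that rise directly from rest. We consider the canonical Type III regime of \cite{rst}, in which adaptation has no leak, with the same tent inputs. Our main result, Theorem~\ref{thm:peak}, states that the first voltage peak is a unimodal function of the slope, for every convex $C^2$ nonlinearity and at all amplitudes and adaptation rates. Under the usual assumptions of a stable rest state and spiking by blow-up, Theorem~\ref{thm:band} then gives the U-shaped threshold curve for direct spikes. The only spikes left out are rebounds from below rest. When the unforced model has no periodic orbit, as in the quadratic and quartic models, Proposition~\ref{prop:rebound} excludes them at every slope at which the threshold curve is defined.

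Section~\ref{sec:model} introduces the model and the quantities we study. Section~\ref{sec:peak} proves unimodality of the peak, and section~\ref{sec:band} derives its consequences for spiking. Section~\ref{sec:discussion} compares the results with earlier work and lists what remains open.

\section{Neuron Model and Assumptions}\label{sec:model}

We study the voltage $v$ and adaptation variable $w$ governed by
\begin{equation}\label{eq:model}
\dot v=F(v)-w+I(t),\qquad \dot w=bv,\qquad v(0)=w(0)=0 .
\end{equation}
This is the model of \cite{rst}, whose adaptation equation is $\dot w=bv-cw$, in the case $c=0$. It belongs to the family of \cite{touboul}, which includes the quadratic \cite{izhikevich} and exponential \cite{brette} models. A \emph{spike} is a blow-up $v\to+\infty$ in finite time. We only consider the first spike, so the reset plays no role. Each of our results specifies which of the following assumptions it uses.
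\begin{description}
\item[(A1)] $b>0$, and $F$ is convex and of class $C^2$, with $F(0)=0$.
\item[(A2)] $F'(0)<0$, $F(v)>0$ for large $v$, and $1/F$ is integrable at $+\infty$.
\item[(A3)] For $I\equiv0$, the system has no periodic orbit.
\end{description}
The normalization $F(0)=0$ is obtained by translating $w$, and it places the rest state at the origin. Under (A1)--(A2), rest is asymptotically stable, $F$ attains its minimum at some $v_f>0$, and $F'(v)\to\infty$ as $v\to\infty$. A constant current merely translates the phase portrait, so the model is of Type III. Assumption (A3) is needed only in Proposition~\ref{prop:rebound}. It holds for $F(v)=v^2-\nu v$ and $F(v)=v^4-\nu v$ with $\nu>0$, because a polynomial Li\'enard system has no closed orbit when the odd part of $F$ vanishes only at $0$ \cite{lmp}.

The input is the tent of amplitude $A>0$ and slope $\beta>0$,
\begin{equation}\label{eq:tent}
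I(t)=\max\{A-\beta|t-T|,\,0\},\qquad T=A/\beta .
\end{equation}
It has a rising phase $[0,T]$, a falling phase $[T,2T]$ and an unforced phase $t\ge2T$. The velocity $P=\dot v$ satisfies
\begin{equation}\label{eq:P}
\dot P=F'(v)P+\dot I-bv .
\end{equation}
Thus, within each phase, $(v,P)$ obeys an autonomous system in which the slope is a parameter, as in the co-moving frames of \cite{ashwin}. We call a time interval on which $P>0$ an \emph{upstroke}. Since $\dot P(0+)=\beta$, every response begins with an upstroke.

\medskip
\noindent\textbf{Definition.} Let $(0,\tau)$, with $\tau\le\infty$, be the maximal initial interval on which the solution exists and $P>0$. A spike is \emph{direct} if $\tau<\infty$ and $v(t)\to\infty$ as $t\uparrow\tau$. For $s\in(0,2]\cup\{\infty\}$, set
\[
M_s(A,\beta)=\sup\{v(t):0<t<\min(\tau,sT)\}\in(0,\infty].
\]

Thus $M_\infty$ is the height of the first voltage peak, and $M_s$ is the height that the first upstroke has reached by phase $s$ of the stimulus.

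\begin{lemma}\label{lem:basic}
Assume (A1). Then $M_s$ is lower semicontinuous in $(A,\beta)$. If $M_s<\infty$, then $t_*=\min(\tau,sT)$ is finite and the solution extends beyond $t_*$. If in addition $P(t_*)=0$, then both one-sided derivatives $\dot P(t_*\pm)$ are negative, and $\tau$ is continuous at $(A,\beta)$. In particular, the set $\{M_\infty<\infty\}$ is open.
\end{lemma}

\begin{proof}
Because $\dot P(0+)>0$, positivity of $P$ on an interval $(0,t]$ persists under small changes of $(A,\beta)$. This gives semicontinuity. If $v$ were increasing and bounded for all time, then $w\to\infty$ and $P\to-\infty$, which is absurd. So $M_s<\infty$ implies $t_*<\infty$, and $(v,w)$ is bounded on $[0,t_*)$.

If $P(t_*)=0$, then $t_*=\tau$ and $\dot P(\tau\pm)=\dot I(\tau\pm)-bv(\tau)$, which is negative when $\tau>T$. When $\tau\le T$, we have $\dot P(\tau+)\le\dot P(\tau-)\le0$. If $\dot P(\tau-)$ vanished, $(v,P)$ would have reached the equilibrium $(\beta/b,0)$ of the rising phase in finite time. Hence $P$ changes sign at $\tau$, and the remaining claims follow.
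\end{proof}

\section{Slope Tuning of the Voltage Peak}\label{sec:peak}

Stretching a tent at fixed amplitude has two opposite effects. The membrane has more time to charge, and adaptation has more time to build up. The following theorem shows that, as the tent is stretched, the advantage passes from the first effect to the second at most once, and never passes back.

\begin{theorem}\label{thm:peak}
Assume (A1), and fix $A>0$ and $s\in(0,2]\cup\{\infty\}$. If $0<\beta_1<\beta_2<\beta_3$ and $M_s(A,\beta_2)<\infty$, then
\[
M_s(A,\beta_2)>\min\{M_s(A,\beta_1),\,M_s(A,\beta_3)\}.
\]
In particular, for every $V\in(0,\infty]$, the set $\{\beta:M_s(A,\beta)\ge V\}$ is an interval, possibly empty.
\end{theorem}

\noindent\textbf{Remark.} We shall show that the second variation of $M_s$ is negative wherever the first variation vanishes. Computed at fixed time, the second variation contains a term proportional to $F''$ that has no definite sign. We remove this term by comparing neighboring responses at equal voltage. Convexity then enters through the shape of the adjoint solution. The hardest case, treated in Step~6, is an upstroke that outlasts the stimulus, because the corner at the end of the tent contributes with the wrong sign.

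\begin{proof}
If the inequality fails, lower semicontinuity gives a point of $(\beta_1,\beta_3)$ at which $M_s(A,\cdot)$ has a finite local minimum. We show that no such point exists. Measure $t$ in units of $1/\sqrt b$, $v$ in units of $\beta/b$, and $w,I,F$ in units of $\beta/\sqrt b$. This preserves (A1), so we may suppose that $b=\beta=1$ at the point in question.

We write $t_*=\min(\tau,sT)$, $m=\dot I\in\{1,-1,0\}$ and $f(t)=F'(v(t))$. On $[0,t_*]$ we have $\dot f=F''(v)P\ge0$. The subscripts $0,1,2$ on a function of time denote its values at $t=0,T,2T$.

\medskip
\emph{Step 1: The first variation.} Replace $T$ by $(1+\delta)T$ at fixed $A$, and rescale time so that the input is unchanged. This multiplies the right-hand side of \eqref{eq:model} by $1+\delta$. Let $(e,g)$ and $(\hat e,\hat g)$ be the first and second derivatives of $(v,w)$ with respect to $\delta$ at $\delta=0$. They vanish at $t=0$ and satisfy
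\begin{equation}\label{eq:var}
\begin{aligned}
\dot e&=fe-g+P, & \dot g&=e+v,\\
\dot{\hat e}&=f\hat e-\hat g+F''(v)e^2+2(fe-g),\qquad & \dot{\hat g}&=\hat e+2e .
\end{aligned}
\end{equation}
The resulting change in $M_s$ is at most
\begin{equation}\label{eq:taylor}
e(t_*)\,\delta+\tfrac12\Lambda\,\delta^2+o(\delta^2),\qquad
\Lambda=\begin{cases}\hat e(t_*)&\text{if }P(t_*)>0,\\
\hat e(t_*)+\dot e(t_*)^2/p&\text{if }P(t_*)=0,\end{cases}
\end{equation}
where $p=\min_\pm|\dot P(t_*\pm)|$. The first case is Taylor's formula. In the second, the perturbed voltage at time $\tau+\eps$ is
\[
v(\tau)+e(\tau)\delta+\tfrac12\big(\hat e(\tau)\delta^2+2\dot e(\tau)\delta\eps+\dot P(\tau\pm)\eps^2\big)+o(\delta^2+\eps^2),
\]
and by Lemma~\ref{lem:basic} it suffices to maximize over small $\eps$. A local minimum therefore requires $e(t_*)=0$ and $\Lambda\ge0$. From now on we assume $e(t_*)=0$, and we prove that $\Lambda<0$.

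Introduce the adjoint solution $(Z,G)$ and the functions $H$ and $h$ by
\[
\dot Z=G-fZ,\quad \dot G=-Z,\quad (Z,G)(t_*)=(1,0),\qquad
H=ZP-Gv,\quad h(t)=-\int_0^tH .
\]
Differentiation gives
\begin{equation}\label{eq:H}
\dot H=mZ,\qquad H(0)=0,\qquad H(t_*)=P(t_*)\ge0,\qquad Gg-Ze=h .
\end{equation}
Our assumption thus reads
\begin{equation}\label{eq:crit}
\int_0^{t_*}H=0,\qquad\text{so that}\qquad h(t)=\int_t^{t_*}H .
\end{equation}
The quantity $\Gamma=H+mG$ is constant on each phase. On the rising phase it equals $G_0$, so there
\begin{equation}\label{eq:rise}
H=G_0-G,\qquad ZP=G_0-(1-v)G .
\end{equation}

\medskip
\emph{Step 2: The shape of the adjoint.} We claim that:
\begin{enumerate}
\item[(a)] $G>0$ on $[0,t_*)$, and if $P(t_*)=0$ then $t_*>T$;
\item[(b)] there is $t_Z\in(0,\min(T,t_*))$ with $Z<0$ on $[0,t_Z)$ and $Z>0$ on $(t_Z,t_*]$;
\item[(c)] on $(t_Z,t_*)$, the ratio $\lambda=Z/G$ is increasing and $\ln Z$ is concave.
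\end{enumerate}
Suppose first that $t_*>T$. If $T\le t<t_*$ and $Z>0$ on $(t,t_*]$, then $G(t)>0$ and $H(t)\ge0$, so $Z(t)P(t)=H(t)+G(t)v(t)>0$. Hence $Z>0$ and $H\ge0$ on $[T,t_*]$, and $G_0=H_1+G_1>0$. If instead $t_*\le T$, then $G_0=P(t_*)\ge0$.

In both cases, \eqref{eq:rise} gives $Z\ge0$ at any zero of $G$ in $(0,\min(T,t_*))$. Since $Z$ and $G$ cannot vanish together, $\dot G<0$ there. This is impossible at the last zero before $t_*$, so $G>0$ on $(0,t_*)$. If $G_0=0$, then $t_*\le T$ and $H=-G<0$, contrary to \eqref{eq:crit}. This proves (a).

At a zero of $Z$ we have $\dot Z=G>0$, so there is at most one. If $Z$ were nonnegative throughout, then $H$ would be nonnegative and not identically zero, again contrary to \eqref{eq:crit}. This proves (b). Finally,
\[
\dot\lambda=1-f\lambda+\lambda^2,\qquad \ddot\lambda=(2\lambda-f)\dot\lambda-\dot f\lambda .
\]
Thus $\dot\lambda\exp(-\int(2\lambda-f))$ is nonincreasing on $(t_Z,t_*)$. It is positive near $t_*$, where $\lambda\to\infty$, and hence on the whole interval. It follows that $\dot Z/Z=1/\lambda-f$ decreases, which proves (c).

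\medskip
\emph{Step 3: The second variation.} Set
\[
E=e/P,\qquad \xi=1-\dot E,\qquad y=P\xi,\qquad \omega=g-vE,\qquad q=Gy .
\]
To first order, $E$ is the time advance of the perturbed response at a given voltage, and $\omega$ is the change in adaptation at that voltage. On the closure of each phase, $e$ and $P$ are $C^2$. The zeros of $P$, at $0$ and possibly at $t_*$, are simple and are also zeros of $e$. Hence $E$ is continuous on $[0,t_*]$ and $C^1$ on the closure of each phase, with $E(0)=0$ and $\dot E(0)=1/2$. From \eqref{eq:P}, \eqref{eq:var} and \eqref{eq:H},
\begin{equation}\label{eq:rel}
y=\omega+mE,\qquad \dot\omega=v\xi,\qquad G\omega=h+HE,\qquad q=h+\Gamma E .
\end{equation}

Let $N=Z\dot P-GP$. Within each phase, $\dot N=Z\dot fP$ and $\frac{d}{dt}(Zy)=mZ-N\xi$. Using also $fe-g=\dot PE-y$, we find
\begin{align*}
\frac{d}{dt}(Z\hat e-G\hat g)&=ZF''(v)e^2+2Z(fe-g)-2Ge\\
&=\dot NE^2+2NE-2Zy\;=\;\dot B-2(Zy-H)\xi,
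\end{align*}
where $B=NE^2-2ZyE+2HE+2h$. When $m$ jumps by $j$, the functions $N$ and $y$ jump by $jZ$ and $jE$, so $B$ jumps by $-jZE^2$. Define
\[
Q=2\int_0^{t_*}(Zy-H)\xi\,dt+2Z_1E_1^2\,\mathbf 1_{\{t_*>T\}} .
\]
Integration yields
\[
\hat e(t_*)=B(t_*-)-Q+Z_2E_2^2\,\mathbf 1_{\{t_*>2T\}} .
\]
If $P(t_*)>0$, then $t_*=sT\le2T$ and $E(t_*)=0$, so $B(t_*-)=0$. If $P(t_*)=0$, then $y$, $H$ and $h$ vanish at $t_*=\tau$, and
\[
B(\tau-)=\dot P(\tau-)E(\tau)^2,\qquad \dot e(\tau)=\dot P(\tau-)E(\tau).
\]
For $\tau\ne2T$, the term $\dot e(\tau)^2/p$ in \eqref{eq:taylor} cancels $B(\tau-)$. For $\tau=2T$, we have $\dot P(\tau-)=-1-v_2$, $p=v_2$, $Z_2=1$ and $\omega_2=E_2$, so these two terms add up to $Z_2(E_2^2+\omega_2^2/v_2)$. For $\tau>2T$, we have $H=h=0$ after time $2T$, so \eqref{eq:rel} gives $\omega=y=\xi=0$ on $(2T,\tau)$, and $\omega_2=0$. Altogether,
\begin{equation}\label{eq:Lambda}
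-\Lambda=\begin{cases}
Q-Z_2\big(E_2^2+\omega_2^2/v_2\big)&\text{if }P(t_*)=0\text{ and }t_*\ge2T,\\
Q&\text{otherwise.}
\end{cases}
\end{equation}

We will use one more identity. Put
\[
\Pi=2hE+\Gamma E^2=E(h+q),\qquad \cR(t)=\int_0^t(2\lambda h+\dot\lambda\Pi).
\]
Within each phase, $\dot\Pi=2q\dot E-2HE$. Since $Zy=\lambda q$, it follows that
\begin{equation}\label{eq:star}
2(Zy-H)\xi=\frac{d}{dt}\big(\cR-\lambda\Pi+2HE+2h\big).
\end{equation}

\medskip
\emph{Step 4: The rising phase.} Here \eqref{eq:rel} gives $\dot y=1-ry$, where $r=(1-v)/P$. Also $y(0)=0$ and $\dot y(0)=1/2$. Since $\dot y=1$ at any later zero of $y$,
\begin{equation}\label{eq:ypos}
y>0,\qquad\xi>0,\qquad\omega>0\qquad\text{on the rising phase, for }t>0 .
\end{equation}
On $(0,t_Z]$ we have $r>0$ by \eqref{eq:rise}, and
\[
\dot r=-1-fr-r^2,\qquad \ddot r=-(f+2r)\dot r-\dot fr\le-(f+2r)\dot r .
\]
As $\dot r<0$ near $t=0$, we obtain $\dot r<0$ on $(0,t_Z]$. Then $\ddot y\ge-r\dot y$, so $\dot y>0$ on this interval. Because $G$ also increases there, so does $q$. Therefore
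\[
\int_0^{t_Z}\dot\lambda q^2=-2\int_0^{t_Z}\lambda q\dot q\ge0,
\]
and by (c), $\int_0^t\dot\lambda q^2\ge0$ for all $t\ge t_Z$ in the rising phase. On this phase $G_0\Pi=q^2-h^2$. Integrating by parts twice, and using \eqref{eq:rise} and $\dot H=Z$, we get for these $t$
\begin{equation}\label{eq:R}
G_0\cR(t)=\int_0^t\dot\lambda q^2-\lambda h^2+2\int_0^tZh\;\ge\;2Hh-\lambda h^2+2\int_0^tH^2 .
\end{equation}

\medskip
\emph{Step 5: The upstroke is evaluated during the stimulus.} Consider the second case of \eqref{eq:Lambda}, in which $t_*\le2T$. As $t\uparrow t_*$ we have $\lambda h\to H(t_*)$, and either $E\to0$ or $H,y\to0$. So $HE$ and $\lambda\Pi=E(\lambda h+Zy)$ both tend to $0$. If $t_*>T$, then $\lambda\Pi$ jumps by $-2Z_1E_1^2$ at time $T$. Hence \eqref{eq:star} gives $Q=\cR(t_*-)$. If $t_*\le T$, then \eqref{eq:R} shows at once that $G_0Q\ge2\int_0^{t_*}H^2>0$.

Suppose that $T<t_*\le2T$. On $(T,t_*)$ we have $\Gamma=H-G=H(t_*)\ge0$ and $H,h>0$. At a zero of $\omega$ in this interval, \eqref{eq:rel} would give $y=-E=h/H>0$, and so $\dot\omega>0$. Thus $\omega$ stays positive, that is, $E>-h/H$. On this range $\Pi$ is an increasing function of $E$, so
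\[
\Pi\ge-kh^2,\qquad k=\frac{H+G}{H^2},\qquad \dot k=\frac{2ZG}{H^3}.
\]
We integrate by parts, noting that $\lambda kh^2\le2\lambda h\,(t_*-t)\to0$ at $t_*$. With $x=Zh/H^2$, this gives
\[
\int_T^{t_*}(2\lambda h+\dot\lambda\Pi)\ge\lambda_1k_1h_1^2+2\int_T^{t_*}H(x^2-x)\ge\lambda_1k_1h_1^2-\frac{h_1}2 .
\]
Now $G_0=H_1+G_1$ lies between $H_1$ and $2H_1$, and so $k_1=G_0/H_1^2\ge1/G_0$. Adding the bound \eqref{eq:R} for $\cR(T)$, we conclude that
\[
Q\ge \frac{2H_1h_1}{G_0}-\frac{h_1}2\ge\frac{h_1}2>0 .
\]

\medskip
\emph{Step 6: The upstroke lasts until the end of the stimulus or beyond.} It remains to treat the case $P(t_*)=0$, $t_*\ge2T$. Then $H_2=h_2=0$ and $H=G-G_2$ on the falling phase, with $G_2\ge0$. In particular,
\[
H_1=\int_T^{2T}Z\,dt,\qquad h_1=\int_T^{2T}(t-T)Z\,dt,\qquad \ell:=\frac{h_1}{H_1}\in(0,T).
\]

\emph{(i) Criticality forces $Z$ to decay.} Integrating \eqref{eq:crit} by parts gives $\int_0^TtZ\,dt=\int_T^{2T}tZ\,dt$. Let $\kappa=\ln(Z_1/Z_2)$. By (b) and (c), $Z(t)\le Z_1\exp(\kappa(1-t/T))$ on $[0,T]$, and the reverse inequality holds on $[T,2T]$. Hence
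\[
\int_0^1\sigma \mathrm{e}^{-\kappa\sigma}d\sigma\ge\int_1^2\sigma \mathrm{e}^{-\kappa\sigma}d\sigma .
\]
This is false for $\kappa\le0$. For $\kappa>0$ it is equivalent to $(1-\mathrm{e}^{-\kappa})(1-(1+2\kappa)\mathrm{e}^{-\kappa})\ge0$. So $\mathrm{e}^\kappa\ge1+2\kappa$, and $\kappa>5/4$ because $3.49<\mathrm{e}^{5/4}<3.5$. The exponential lower bound now gives $Z\ge Z_2$ on $[T,2T]$, as well as
\begin{equation}\label{eq:decay}
H_1\ge\frac{\mathrm{e}^\kappa-1}{\kappa}\,Z_2T\ge2Z_2T,\qquad
h_1\ge\frac{\mathrm{e}^\kappa-1-\kappa}{\kappa^2}\,Z_2T^2\ge0.79\,Z_2T^2 .
\end{equation}

Next let $z(x)=Z(T+x)$ for $x\in[0,T]$. By log-concavity, $z(x)z(x')$ is at least $Z_1z(x+x')$ when $x+x'\le T$, and at least $Z_2z(x+x'-T)$ otherwise. Integrating over $[0,T]^2$ gives $H_1^2\ge Z_1h_1+Z_2(TH_1-h_1)$, that is,
\begin{equation}\label{eq:lc}
H_1-Z_1\ell\ge Z_2(T-\ell)>0 .
\end{equation}

\emph{(ii) The falling phase.} On $[T,2T]$, let $\tilde H=H-Z_2(2T-t)=\int_t^{2T}(Z-Z_2)\ge0$. We claim that $(Z-Z_2)P\ge\tilde H$. Since $P=F(v)-w+2T-t$, the claim is equivalent to
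\[
Z_2(F(v)-w)\le Gv,
\]
which holds with equality at $t=2T$. Convexity gives $F(v)\le vF(v_2)/v_2$, and monotonicity of $v$ gives $w_2\le w+v_2(2T-t)$. The claim follows, because
\[
Z_2(F(v)-w)\le G_2v+Z_2\Big(\frac{v}{v_2}w_2-w\Big)\le\big(G_2+Z_2(2T-t)\big)v\le Gv .
\]
Put $D=E+2T-t$, so that $\dot D=-\xi$ and $y-(2T-t)=\omega-D$. Since $v$ increases, $2\omega\xi\ge\frac{d}{dt}(\omega^2/v)$. Therefore
\begin{align*}
2(Zy-H)\xi&=2\big((Z-Z_2)P\xi^2-\tilde H\xi\big)+2Z_2(\omega-D)\xi\\
&\ge-\frac{\tilde H}2+Z_2\frac{d}{dt}\Big(\frac{\omega^2}{v}+D^2\Big).
\end{align*}
On integration, the boundary term at $2T$ is exactly the term subtracted in \eqref{eq:Lambda}.

To bound the boundary term at $T$, use \eqref{eq:ypos}. It gives $0<\omega_1\le v_1\int_0^T\xi=v_1(T-E_1)$. Also, $G_1\omega_1=h_1+H_1E_1$ and $G_1\ge H_1$ give $\omega_1\le\ell+E_1$. Thus
\[
\frac{\omega_1^2}{v_1}+D_1^2\le(\ell+E_1)(T-E_1)+(T+E_1)^2=T^2+\ell T+(3T-\ell)E_1 .
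\]
Since $\int_T^{2T}\tilde H=h_1-Z_2T^2/2$, we arrive at
\begin{equation}\label{eq:fall}
2\int_T^{2T}(Zy-H)\xi-Z_2\Big(E_2^2+\frac{\omega_2^2}{v_2}\Big)\ge-\frac{h_1}2-Z_2\Big(\frac34T^2+\ell T+(3T-\ell)E_1\Big).
\end{equation}

\emph{(iii) Reduction to an affine function.} Let $\Delta=H_1-\lambda_1h_1$. By \eqref{eq:star} and $G_0=2G_1-G_2$,
\[
2\int_0^T(Zy-H)\xi+2Z_1E_1^2=\cR(T)+2h_1+2\Delta E_1+\lambda_1G_2E_1^2 .
\]
We drop the last term, add \eqref{eq:fall}, and recall that $\xi=0$ after time $2T$. This gives $-\Lambda\ge L(E_1)$, where
\[
L(x)=\cR(T)+\tfrac32h_1-Z_2\big(\tfrac34T^2+\ell T\big)+\big(2\Delta-Z_2(3T-\ell)\big)x .
\]
We have seen that $E_1<T$, and $q(T-)>0$ gives $E_1>-h_1/G_0$. As $L$ is affine, it is enough to prove that it is positive at these two endpoints.

Let $\theta=G_2/G_1\in[0,1)$, so that $H_1=(1-\theta)G_1$ and $\Delta=(1-\theta)(H_1-Z_1\ell)+\theta H_1$. From \eqref{eq:decay}, \eqref{eq:lc} and \eqref{eq:R},
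\begin{gather}
H_1\ge\Delta\ge Z_2\big((1-\theta)(T-\ell)+2\theta T\big)\ge Z_2(T-\ell),\label{eq:Delta}\\
G_0\cR(T)\ge h_1(H_1+\Delta)+2\int_0^TH^2 .\label{eq:RT}
\end{gather}
In particular $\cR(T)\ge2\Delta h_1/G_0$. By \eqref{eq:decay}, $Z_2\ell T\le h_1/2$, and so
\[
L(-h_1/G_0)\ge h_1-\tfrac34Z_2T^2>0 .
\]

\emph{(iv) The endpoint $x=T$.} Here we need the integral in \eqref{eq:RT}. By (b), $H$ has a unique zero $t_H$ in $(t_Z,T)$, and it increases from $0$ to $H_1$ on $[t_H,T]$. On that interval, (c), the bound $\lambda_1\le Z_1/H_1$ and \eqref{eq:lc} give
\[
\dot H=\lambda G\le Z_1+\lambda_1(H_1-H)\le\frac{Z_1}{H_1}(2H_1-H)\le\frac{2H_1-H}{\ell}.
\]
Consequently,
\[
\int_{t_H}^T\Big(\frac H{H_1}\Big)^jdt\ge\ell\int_0^1\frac{x^j}{2-x}\,dx,\qquad j=0,1,2 .
\]
The integrals on the right equal $\ln2>0.69$, $\;2\ln2-1>0.38$ and $4\ln2-\frac52>0.27$. Since $\int_0^TH=-h_1$, it follows that $\int_0^{t_H}H\le-1.38\,h_1$, while $t_H\le T-0.69\,\ell$. The Cauchy--Schwarz inequality on $[0,t_H]$, followed by \eqref{eq:decay}, now gives
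\begin{align*}
\frac1{H_1}\int_0^TH^2&\ge0.27\,h_1+\frac{1.9\,h_1\ell}{T-0.69\,\ell}
\ge0.27\,h_1+\frac{1.9\,h_1\ell}{T}\Big(1+\frac{0.69\,\ell}T\Big)\\
&\ge0.27\,h_1+Z_2\big(\tfrac32T\ell+\ell^2\big).
\end{align*}
Insert this bound and \eqref{eq:Delta} into \eqref{eq:RT}, and use $1/G_0\ge(1-\theta)/(2H_1)$:
\[
\cR(T)\ge(1-\theta)\Big(\frac{h_1}2+\frac{\ell\Delta}2+\frac1{H_1}\int_0^TH^2\Big)\ge(1-\theta)\big(0.77\,h_1+2Z_2T\ell\big).
\]
Finally, by \eqref{eq:Delta},
\begin{align*}
L(T)&=\cR(T)+\tfrac32h_1+2\Delta T-\tfrac{15}4Z_2T^2\\
&\ge(1-\theta)\big(2.27\,h_1-1.75\,Z_2T^2\big)+\theta\big(1.5\,h_1+0.25\,Z_2T^2\big).
\end{align*}
This is positive by \eqref{eq:decay}, since $2.27\times0.79>1.79$. Thus $\Lambda<0$ in every case, and the proof is complete.
\end{proof}

\noindent\textbf{Remark.} The value $Z(t)$ is the sensitivity of the peak to a charge injected at time $t$. By (b), when the peak is finite and stationary with respect to the slope, $Z$ is negative at the start of the stimulus. A small inhibitory current applied then \emph{raises} the peak. This is an infinitesimal form of the post-inhibitory facilitation studied alongside slope detection in \cite{rst}.

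\section{Slope Detection}\label{sec:band}

If spikes are registered at a finite cutoff voltage $V$, Theorem~\ref{thm:peak} already shows that the first upstroke reaches the cutoff for a single interval of slopes. We now turn to spikes defined by blow-up and describe the whole region of direct spiking.

\begin{theorem}\label{thm:band}
Assume (A1)--(A2). There exist $0<\beta_c<\beta_*<\infty$ and a continuous function $\Ath:(\beta_c,\infty)\to(0,\infty)$ with the following properties.
\begin{enumerate}
\item[(i)] The tent \eqref{eq:tent} evokes a direct spike if and only if $\beta>\beta_c$ and $A>\Ath(\beta)$.
\item[(ii)] $\Ath(\beta)\to\infty$ as $\beta\downarrow\beta_c$ and as $\beta\to\infty$.
\item[(iii)] $\Ath$ is strictly decreasing on $(\beta_c,\beta_*]$ and strictly increasing on $[\beta_*,\infty)$.
\end{enumerate}
\end{theorem}

Thus there are no direct spikes for $A\le\Ath(\beta_*)$. For each larger amplitude, they occur exactly on a bounded open interval $(\beta_-(A),\beta_+(A))$ containing the preferred slope $\beta_*$. As $A$ grows, the two edges move continuously and strictly monotonically, toward $\beta_c$ and $\infty$ respectively.

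\begin{proof}
Along an upstroke we may take $v$ as the independent variable:
\begin{equation}\label{eq:Pv}
\frac{dP}{dv}=F'(v)+\frac{\dot I-bv}{P},\qquad \frac{dt}{dv}=\frac1P,\qquad\frac{dw}{dv}=\frac{bv}P .
\end{equation}
The first equation yields a comparison principle. Suppose that two upstrokes have $\tilde P\ge P>0$ at some voltage, that the first is then driven with a constant input slope, and that the input slope of the second never exceeds this constant. Then $\tilde P\ge P$ at every higher voltage reached by the second upstroke.

\medskip
\emph{Step 1: Unbounded upstrokes.} Suppose that $\dot I\ge-a$ with $a\ge0$. Given $\eps>0$, put $C=(a+b)/\eps$ and choose $V\ge1$ with $F'(V)>C+\eps$. In the region
\begin{equation}\label{eq:trap}
\{v\ge V,\ P>\eps v\}
\end{equation}
we have $dP/dv\ge F'(v)-C>\eps$. A solution that enters this region stays in it and satisfies $P\ge F(v)-Cv-\text{const}$, so it blows up by (A2). Conversely, an upstroke that blows up must enter the region, since otherwise $v$ would grow at most exponentially. Hence direct spiking is an open condition on $(A,\beta)$.

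Since $\eps$ is arbitrary, an unbounded upstroke that does not blow up satisfies $P=o(v)$. At most one orbit of the unforced system has this property. Indeed, if $P<\tilde P$ were two such orbits, then for large $v$
\[
\frac{d}{dv}\ln(\tilde P-P)=\frac{bv}{P\tilde P}\ge\frac2v,
\]
which contradicts $\tilde P=o(v)$.

\medskip
\emph{Step 2: The threshold amplitude.} Suppose that $M_\infty(A,\beta)=\infty$, and let tildes refer to a tent with the same slope and amplitude $\tilde A>A$. The two responses agree up to the voltage $v_1=v(T)$, and $\tilde P>P$ just above $v_1$. If $\tilde P>P$ on $(v_1,v)$, then \eqref{eq:Pv} gives $T<\tilde t<t$ and $\tilde w<w$ at voltage $v$. Consequently $\tilde I(\tilde t)\ge I(\tilde t)\ge I(t)$, and $\tilde P-P\ge w-\tilde w>0$ at $v$. So $\tilde P>P$ at all voltages above $v_1$. If the larger tent failed to produce blow-up, then both responses would end on distinct unforced orbits with $P=o(v)$. By Step~1, the larger tent therefore evokes a direct spike.

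Define $\Ath(\beta)=\inf\{A:M_\infty(A,\beta)=\infty\}$, allowing the value $\infty$. An unbounded upstroke passes $v_f$ with $P>0$ and $w>0$, so $\Ath\ge-F(v_f)>0$. The peak is finite for $A<\Ath(\beta)$, and there is a direct spike for $A>\Ath(\beta)$. Both outcomes are open conditions. Hence $\Ath$ is continuous as a map into $(0,\infty]$, and at $A=\Ath(\beta)<\infty$ the first upstroke is unbounded without blowing up.

\medskip
\emph{Step 3: The critical slope.} By comparison, $\Ath(\beta)$ is finite if and only if the unending ramp $I=\beta t$ evokes a direct spike. For this ramp $P^2\sim2\beta v$ as $v\to0$, so comparison also shows that the property persists when $\beta$ increases.

The property fails for $\beta<bv_f/2$. Indeed, along the ramp,
\begin{equation}\label{eq:energy}
\frac d{dt}\Big(P^2+b(v-\beta/b)^2\Big)=2F'(v)P^2\le0\qquad\text{while }v\le v_f,
\end{equation}
which keeps $v$ in $[0,2\beta/b]$. The property holds for large $\beta$. To see this, take $a=0$ and $\eps=1$ in Step~1. For large $\beta$, we have $dP/dv>2$ whenever $0<v\le V$ and $0<P\le2V$. So $P\ge2v$ up to $v=V$, and the ramp response enters \eqref{eq:trap}.

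Thus $\Ath$ is finite exactly on some $(\beta_c,\infty)$ with $\beta_c>0$, and by continuity it diverges at $\beta_c$. For fixed $A$ and $\beta\to\infty$, Gronwall's lemma shows that the solution stays arbitrarily close to rest during the stimulus, as in \cite[Theorem~4.1(i)]{rst}. Since rest is stable, there is no spike, and so $\Ath(\beta)\to\infty$. This proves (i) and (ii).

\medskip
\emph{Step 4: The shape of the threshold curve.} The sublevel set $\{\beta:\Ath(\beta)\le A\}$ equals $\{\beta:M_\infty(A,\beta)=\infty\}$, which is an interval by Theorem~\ref{thm:peak}. Together with (ii), this shows that $\Ath$ is nonincreasing up to a minimum point and nondecreasing afterwards. It remains to exclude that $\Ath\equiv A$ on a compact interval $J$ of positive length.

In that event, Steps 1 and 2 show that for all $\beta\in J$ the response at amplitude $A$ ends on the same unforced orbit $P^\circ(v)=o(v)$. Choose $V$ larger than $v(2T)$ for all $\beta\in J$. By cutting off $F''$ beyond $V$, we obtain a function $\tilde F$ satisfying (A1), equal to $F$ on $(-\infty,V]$, with $\tilde F'\le F'$ and $\tilde F'$ bounded above. In the model with $\tilde F$, all these responses reach voltage $V$ in the same state, after the input has ended. They therefore continue along one orbit $\tilde P(v)$. As long as $\tilde P>0$, equation \eqref{eq:Pv} gives $\tilde P\le P^\circ$ and
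\[
\frac{d}{dv}(P^\circ-\tilde P)\ge F'(v)-\tilde F'(v).
\]
The right-hand side tends to infinity, while $P^\circ=o(v)$, so $\tilde P$ must reach zero. The first peak of the modified model is thus finite and constant on $J$. This contradicts Theorem~\ref{thm:peak}, which requires only (A1).
\end{proof}

We next identify the spikes that Theorem~\ref{thm:band} leaves out.

\begin{proposition}\label{prop:rebound}
Assume (A1)--(A2). If a tent evokes a spike that is not direct, then the final upstroke starts from a negative voltage. If (A3) also holds, then this upstroke starts during the rising phase, and $bv_f/2\le\beta\le\beta_c$. In particular, under (A1)--(A3), a tent of slope $\beta>\beta_c$ evokes a spike of any kind if and only if $A>\Ath(\beta)$.
\end{proposition}

\begin{proof}
By \eqref{eq:P}, no upstroke can start while $v>\beta/b$. So $P$ has a last zero $t_a$ before the spike, and $t_a>0$ because the spike is not direct. We have $bv(t_a)<\dot I(t_a+)$, where equality is excluded because it would give an equilibrium of the current phase. If $t_a\ge T$, this shows that $v(t_a)<0$.

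If $t_a<T$, then the ramp response has a finite first peak, which exceeds $\beta/b$ by Lemma~\ref{lem:basic}. In particular $\beta\le\beta_c$. If $v(t_a)$ were nonnegative, comparison with the first upstroke would bound the final one. So again $v(t_a)<0$, and \eqref{eq:energy} forces $\beta\ge bv_f/2$.

It remains to show that $t_a\ge T$ contradicts (A3). We adapt the trapping argument used in \cite{rst} to construct the firing threshold curve. Since $\dot I\le0$ after $t_a$, comparison shows that the unforced orbit through $(v,P)=(v_-,0)$, for any $v_-<v(t_a)$, has an unbounded upstroke. Follow this orbit backward from $(v_-,0)$. Then $P<0$ and $v$ increases. The voltage stays bounded while $P<0$, because $F(v)<w$ and $w$ decreases in backward time once $v>0$. If $P$ remained negative, the orbit would converge in backward time to rest, which is impossible since rest is asymptotically stable. So the orbit meets $P=0$ at some $v_+>0$.

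This backward arc, the upstroke from $v_-$ to $v_+$, and a segment of $\{v=v_+,\ P\ge0\}$ enclose a compact region that is invariant in backward time. The only equilibrium is asymptotically stable, so the Poincar\'e--Bendixson theorem yields a periodic orbit, contrary to (A3).
\end{proof}

Finally, the finite values of $s$ in Theorem~\ref{thm:peak} describe the timing of spikes inside the band.

\begin{corollary}\label{cor:phase}
Assume (A1)--(A2) and fix $A>0$. For every $s\in(0,2]$, the slopes that evoke a direct spike no later than time $sT$ form an interval. Hence, on the slopes that evoke a direct spike during the stimulus, the spike phase $\tau/T$ is a quasiconvex function of $\beta$: once it has increased, it cannot decrease again.
\end{corollary}

\begin{proof}
The set in question is $\{\beta:M_s(A,\beta)=\infty\}$.
\end{proof}

\section{Discussion}\label{sec:discussion}

For convex Type III models without adaptation leak, we have shown that the first upstroke in response to a tent input has a single-peaked dependence on slope. This holds for subthreshold peaks, for the threshold of direct spiking, and for the phase of direct spikes within the stimulus. The preferred slope $\beta_*$ and the band edges $\beta_\pm(A)$ are therefore well defined characteristics of the neuron.

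The closest earlier result is \cite[Theorem~4.1]{rst}, which bounds the set of spiking slopes and shows that it is nonempty at large amplitude, but does not address its connectedness. That theorem also allows a leak $c>0$, which ours does not. Slope sensitivity in conductance-based and dynamic-threshold models was explored computationally and with phase planes in \cite{gai,huguet,meng}. More recent work treats response precision under noise \cite{rst2} and periodic solutions of a dynamic-threshold model \cite{bbs}. When timescales are strongly separated, canards of folded saddles explain the existence of rate-dependent thresholds \cite{wechselberger}, and Mitry et al.\ \cite{mitry} used them to compute a window of synaptic time constants for rebound spiking. To our knowledge, none of these works proves that a tuning curve has only one peak.

In the language of rate-induced tipping \cite{ashwin}, Theorem~\ref{thm:band} says that direct spiking has exactly two critical rates at every amplitude above the minimal one. Such counts are not automatic. Longo et al.\ \cite{longo} showed that the critical rate need not be unique for scalar quadratic equations, and O'Keeffe and Wieczorek \cite{okeeffe} found three critical rates for non-monotone parameter shifts. Barker et al.\ \cite{barker} verified uniqueness computationally in a moving-habitat model and raised the question of general conditions for it.

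Our tools are classical in origin. Adjoint sensitivities are familiar from phase response theory \cite{ermentrout}, and second variations from optimal control \cite{bryson}. The specific ingredients here are the identities \eqref{eq:Lambda} and \eqref{eq:star}, the log-concavity of the positive part of $Z$, and the observation that stationarity forces $Z$ to decay by a definite factor during the falling phase.

Several questions remain open. We have not described the set of rebound spikes. Under (A3) they are confined to slopes in $[bv_f/2,\beta_c]$, but there they may add spiking slopes outside the direct band. The proof also uses both the absence of leak and the piecewise linear input, which together make $\Gamma$ constant on each phase, and Step~6 of the proof of Theorem~\ref{thm:peak} uses the symmetry of the tent. It would be interesting to determine for which leaks $c>0$ and which pulse shapes the tuning curve remains unimodal. The rectified sinusoids used in auditory modeling are a natural next case.

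\begin{thebibliography}{99}\small

\bibitem{ashwin} P.~Ashwin, S.~Wieczorek, R.~Vitolo and P.~Cox, \emph{Tipping points in open systems: bifurcation, noise-induced and rate-dependent examples in the climate system}, Phil. Trans. R. Soc. A, 370 (2012), pp.~1166--1184.

\bibitem{barker} B.~Barker, E.~Fleurantin, M.~Holzer, C.~K.~R.~T.~Jones and S.~Wieczorek, \emph{Rate-induced tipping in a non-uniformly moving habitat and determination of the critical rate}, arXiv:2603.06808, 2026.

\bibitem{bbs} P.~Bart{\l}omiejczyk, J.~Belmonte-Beitia and J.~Signerska-Rynkowska, \emph{Subthreshold oscillations and spiking in hybrid neuron models with a dynamic threshold}, arXiv:2609.32842, 2026.

\bibitem{brette} R.~Brette and W.~Gerstner, \emph{Adaptive exponential integrate-and-fire model as an effective description of neuronal activity}, J. Neurophysiol., 94 (2005), pp.~3637--3642.

\bibitem{bryson} A.~E.~Bryson and Y.-C.~Ho, \emph{Applied Optimal Control}, Hemisphere, 1975.

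\bibitem{ermentrout} G.~B.~Ermentrout and D.~H.~Terman, \emph{Mathematical Foundations of Neuroscience}, Springer, 2010.

\bibitem{gai} Y.~Gai, B.~Doiron and J.~Rinzel, \emph{Slope-based stochastic resonance: how noise enables phasic neurons to encode slow signals}, PLoS Comput. Biol., 6 (2010), e1000825.

\bibitem{hodgkin} A.~L.~Hodgkin, \emph{The local electric changes associated with repetitive action in a non-medullated axon}, J. Physiol., 107 (1948), pp.~165--181.

\bibitem{huguet} G.~Huguet, X.~Meng and J.~Rinzel, \emph{Phasic firing and coincidence detection by subthreshold negative feedback: divisive or subtractive or, better, both}, Front. Comput. Neurosci., 11 (2017), article 3.

\bibitem{izhikevich} E.~M.~Izhikevich, \emph{Simple model of spiking neurons}, IEEE Trans. Neural Netw., 14 (2003), pp.~1569--1572.

\bibitem{lmp} A.~Lins, W.~de~Melo and C.~C.~Pugh, \emph{On Li\'enard's equation}, in Geometry and Topology, Lecture Notes in Math. 597, Springer, 1977, pp.~335--357.

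\bibitem{longo} I.~P.~Longo, C.~N\'u\~nez, R.~Obaya and M.~Rasmussen, \emph{Rate-induced tipping and saddle-node bifurcation for quadratic differential equations with nonautonomous asymptotic dynamics}, SIAM J. Appl. Dyn. Syst., 20 (2021), pp.~500--540.

\bibitem{meng} X.~Meng, G.~Huguet and J.~Rinzel, \emph{Type III excitability, slope sensitivity and coincidence detection}, Discrete Contin. Dyn. Syst., 32 (2012), pp.~2729--2757.

\bibitem{mitry} J.~Mitry, M.~McCarthy, N.~Kopell and M.~Wechselberger, \emph{Excitable neurons, firing threshold manifolds and canards}, J. Math. Neurosci., 3 (2013), article 12.

\bibitem{okeeffe} P.~E.~O'Keeffe and S.~Wieczorek, \emph{Tipping phenomena and points of no return in ecosystems: beyond classical bifurcations}, SIAM J. Appl. Dyn. Syst., 19 (2020); arXiv:1902.01796.

\bibitem{rst} J.~E.~Rubin, J.~Signerska-Rynkowska and J.~D.~Touboul, \emph{Type III responses to transient inputs in hybrid nonlinear neuron models}, SIAM J. Appl. Dyn. Syst., 20 (2021); arXiv:2007.11968. Theorem numbers refer to the arXiv version.

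\bibitem{rst2} J.~E.~Rubin, J.~Signerska-Rynkowska and J.~D.~Touboul, \emph{Dynamic threshold curves and response precision in forced excitable systems}, arXiv:2510.17837, 2025.

\bibitem{touboul} J.~Touboul, \emph{Bifurcation analysis of a general class of nonlinear integrate-and-fire neurons}, SIAM J. Appl. Math., 68 (2008), pp.~1045--1079.

\bibitem{wechselberger} M.~Wechselberger, J.~Mitry and J.~Rinzel, \emph{Canard theory and excitability}, in Nonautonomous Dynamical Systems in the Life Sciences, Lecture Notes in Math. 2102, Springer, 2013, pp.~89--132.

\end{thebibliography}
\end{document}
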